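# EVERY MARKOV GAME HAS A COARSEST ROBUSTLY NASH-PRESERVING REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symmetry of a Markov game lets one tie entries of the policy table together without changing the Nash gap. We ask which other tyings of agents, states and actions are safe. We require a tying to stay closed under best responses when tied bonuses are added to the rewards, as every symmetry reduction does. This holds exactly when tied policies have tied advantages, and exactly when a tied logit equilibrium exists for a non-null set of bonuses. Every Markov game has a unique coarsest such tying, and a randomized algorithm finds it in polynomial time. It is at least as coarse as the orbits of the full automorphism group, and it can have two rows where the orbits have $N2^N$. The characterization has a two-sided approximate form whose constants do not depend on the numbers of agents and states. In potential and two-player zero-sum games, every such tying of states yields a game on the merged states with the same Nash gap. In general-sum games this fails, and testing a tying is equivalent to symbolic determinant identity testing.

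## 1 INTRODUCTION

The policy table of a Markov game has one row for each agent and state. Tying entries together shrinks the table, but it may also hide profitable deviations. Anonymous (2026) proved that no deviation is hidden when the ties come from a group acting on states, from permutations of interchangeable agents, or from two such actions that commute. In each case, the Nash gap of a tied policy against tied deviations equals its gap against all deviations. These conditions are only sufficient. They need a group to be supplied, and they give nothing for a game without symmetry.

We replace them by a necessary and sufficient condition (Section 3). Symmetry reductions have a property beyond the gap identity: best responses stay tied after any tied bonus is added to the rewards. We call a tying with this property *robustly faithful*. Theorem 1 identifies these tyings through the advantage function. It also gives a converse to the existence of symmetric equilibria: if a tied logit equilibrium merely persists under small tied bonuses, then the Nash gap is preserved at every tied policy. Theorem 2 shows that each game has one robustly faithful tying that is coarser than all others, and computes it from policy evaluations. Theorem 3 bounds the loss of an arbitrary tying from above and below.

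We then ask when a tying of states produces a smaller game (Section 4). It always does in potential and two-player zero-sum games, where the coarsest one can be found deterministically (Theorem 4). With two general-sum agents it need not, and recognizing robust faithfulness is as hard as testing whether a symbolic determinant vanishes (Theorem 5). Robustness cannot simply be dropped: without it, recognition is coNP-hard and a coarsest tying need not exist. Section 5 exhibits an exponential gain over all symmetry reductions.

### 1.1 Related Work

**Reductions from groups.** The closest work is Anonymous (2026), whose Theorems 1–3 are special cases of Corollary 1 and Theorem 4(i) below. That work builds on symmetric equilibria (Nash, 1951) and MDP symmetries (Ravindran & Barto, 2001). Evangelidis & Parker (2026) reduce states and joint actions by orbits while preserving zero-sum values. Wang & Lawry (2026) define agent types as orbits. Finding the symmetries of a game is as hard as graph isomorphism (Tewolde et al., 2025). Our algorithm obtains a tying at least as coarse without finding them.

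**Sufficient conditions without groups.** Bisimulation and its relatives merge MDP states (Givan et al., 2003; Li et al., 2006; Zhao et al., 2025), with approximate versions for zero-sum games (Ishibashi et al., 2024). Maskin & Tirole (2001) construct a coarsest consistent partition of histories. It allows payoffs to be rescaled, which additive bonuses exclude, but it does not tie different agents. The mutually sufficient information of Tang et al. (2024) requires each agent's compressed information to predict its reward and its own evolution. We require neither. Equitable partitions reduce linear programs (Grohe et al., 2014) and network games (Allouch & Bhattacharya, 2021). To our knowledge, none of these works characterizes the gap-preserving tyings of a Markov game.

**Borrowed techniques.** Our algorithm follows the partition refinement pattern of Givan et al. (2003) and Cardelli et al. (2017). The dimension count in Theorem 1 is in the style of Harsanyi (1973). Section 4.1 uses potential shaping (Ng et al., 1999) and a single-agent construction akin to the correspondence between MDPs and linear programs over products of simplices (Morris, 2012; Klaus, 2014). We treat that construction as a tool. Our contribution there is to show when the agents' separate reductions fit into one game.

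## 2 PRELIMINARIES

A Markov game $M$ has $N$ agents, finite sets $\mathcal S$ and $\mathcal A^i$ of states and actions, a kernel $P$, rewards $r^i(s,a)\in[0,1]$, an initial distribution $\mu$ and a discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and $A_{\max}=\max_i|\mathcal A^i|$. All norms are supremum norms. For a stationary product policy $\pi$ with discounted values $V^i_\pi$,

$$\mathrm{NashGap}_M(\pi)=\max_i\max_{\nu^i}\big\{V^i_{\nu^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big\}.\tag{1}$$

A deviating agent faces an MDP, so allowing history-dependent $\nu^i$ does not change (1). A *best response* is a deviation that is optimal from every state.

A *row* is a pair $x=(i,s)$, and an *entry* is a triple $(i,s,b)$ with $b\in\mathcal A^i$. Write $\mathcal X$ and $\mathcal E$ for the sets of rows and entries, and regard policies as vectors in $\mathbb R^{\mathcal E}$. For a *bonus* $c\in\mathbb R^{\mathcal E}$, the game $M^c$ has rewards $r^i(s,a)+c(i,s,a^i)$. Its advantage table is

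$$A^c_\pi(i,s,b)=\mathbb E_{a^{-i}\sim\pi^{-i}(\cdot|s)}\,Q^{i,c}_\pi(s,b,a^{-i})-V^{i,c}_\pi(s).$$

For $\tau\ge0$, a *$\tau$-equilibrium* of $M^c$ is a fully mixed $\pi$ with $A_\pi^{\,c-\tau\log\pi}=0$. For $\tau>0$ this is the soft Bellman equation, so $\pi$ is an entropy-regularized, or logit, equilibrium (cf. McKelvey & Palfrey, 1995). For $\tau=0$ it is a fully mixed Markov perfect equilibrium.

In complexity statements, games are given by explicit rational tables.

## 3 REDUCTIONS WITHOUT SYMMETRY

### 3.1 Faithful Tyings

**Definition 1.** A *tying* is a partition $\mathcal T$ of $\mathcal E$ such that any two rows meeting a common class contain the same number of entries of every class. Such rows have the same *type*, and $\mathcal Z$ is the set of types. A vector in $\mathbb R^{\mathcal E}$ is *tied* if it is constant on classes. The tied vectors form a space $L$ of dimension $|\mathcal T|$.

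A tied policy is thus a table with $|\mathcal Z|$ rows. A tying may merge states, share rows between agents, relabel actions differently in each row, and merge actions within a row. The uniform policy is always tied.

**Definition 2.** A tying is *faithful* for $M$ if for every tied $\pi$ there is a tied $\chi$ such that each $\chi^i$ is a best response to $\pi^{-i}$. It is *robustly faithful* if it is faithful for $M^c$ for every $c\in L$.

**Theorem 1** (Proof in Appendix C)**.** *For any tying of any Markov game $M$, the following are equivalent.*

*(a) The tying is robustly faithful.*

*(b) $A^c_\pi$ is tied whenever $\pi$ and $c$ are tied.*

*(c) For every $\tau>0$ and $c\in L$, the game $M^c$ has a tied $\tau$-equilibrium.*

*(d) For some $\tau\ge0$, the set of $c\in L$ for which $M^c$ has a tied $\tau$-equilibrium is not Lebesgue-null in $L$.*

*These conditions imply, for all tied $\pi$ and $c$,*

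$$\mathrm{NashGap}_{M^c}(\pi)=\max_i\max_{\chi\text{ tied}}\big\{V^{i,c}_{\chi^i,\pi^{-i}}(\mu)-V^{i,c}_\pi(\mu)\big\}.\tag{2}$$

*If $\mu$ has full support and no class contains entries of two agents, then the validity of (2) for all tied $\pi$ and $c$ is also equivalent to them.*

*Proof idea.* The equivalence of (a) and (b) is the zero case of Theorem 3. Under (b), a softmax map preserves tied policies, and its fixed points give (c). For the converse, consider the tied pairs $(\pi,c)$ at which every agent is indifferent among all actions. For fixed $\pi$, these bonuses form a set of dimension at most $|\mathcal Z|$, with equality only if (b) holds at $\pi$. Tied policies have dimension $|\mathcal T|-|\mathcal Z|$. So if (b) fails, the pairs form a set of dimension less than $|\mathcal T|$.

An *automorphism* of $M$ consists of a permutation $\sigma$ of the agents, a permutation $g$ of the states, and bijections $\mathcal A^i\to\mathcal A^{\sigma(i)}$ that may depend on the state. If $a'$ is the image of the joint action $a$ at $s$, we require $P(gs'|gs,a')=P(s'|s,a)$ and $r^{\sigma(i)}(gs,a')=r^i(s,a)$.

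**Corollary 1** (Proof in Appendix C)**.** *The orbits on $\mathcal E$ of any group of automorphisms form a robustly faithful tying.*

For the groups $\mathrm S_N$ and $G\times\mathrm S_N$ and the bonus $c=0$, identity (2) is Theorems 2 and 3 of Anonymous (2026). Corollary 1 needs no commutation hypothesis.

*Remark 1.* Across agents, neither (2) nor the existence of an ordinary tied equilibrium implies (a). Take one state, two agents, two actions and $r^i=w_i\mathbf 1\{a^1=a^2\}$ with $0<w_1<w_2\le1$. Tie equal actions of the two agents. Then (2) is vacuous, and both playing the action with the larger bonus is always an equilibrium. Condition (b) fails because $w_1\ne w_2$.

### 3.2 The Coarsest Tying

Condition (b) can be tested at a random point. Fix $\beta\in(0,1)$ and put $K=\lceil4|\mathcal E|^2/\beta\rceil$. Start from any partition $\mathcal T_0$ of $\mathcal E$, and repeat the following round until it splits no class.

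1. Draw $\theta,c\in\mathbb R^{\mathcal E}$ constant on the current classes, with independent values uniform in $\{1,\dots,K\}$.
2. Put $n(x)=\sum_b\theta(x,b)$ and $\pi(x,b)=\theta(x,b)/n(x)$, and compute $A^c_\pi$.
3. Split every class according to the value of $\big(n(x),A^c_\pi(x,b)\big)$.

**Theorem 2** (Proof in Appendix D)**.** *Among the robustly faithful tyings that refine $\mathcal T_0$, there is one, $\mathcal T^*$, that all the others refine. The procedure runs in polynomial time, uses at most $|\mathcal T^*|$ rounds, and returns $\mathcal T^*$ with probability at least $1-\beta$.*

*Proof idea.* By (b), a round never separates two entries that some robustly faithful refinement ties. If the current partition is not a robustly faithful tying, a nonzero polynomial of low degree witnesses this, and a random point detects it.

When $\mathcal T_0$ has a single class, $\mathcal T^*$ is canonical for the game. By Corollary 1, it is at least as coarse as every symmetry reduction.

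*Remark 2.* Theorem 2 fails for plain faithfulness. Take one agent, two absorbing states and two actions, with a strict preference in the first state and indifference in the second. Both ways of matching the actions of the two states are faithful. Their only common coarsening has one class, and it is not faithful.

### 3.3 Approximate Faithfulness

Let $\mathrm{osc}(u)$ be the largest difference between two values of $u$ in the same class. For any tying, define its *defect* and its *loss* by

$$\delta=\max_{\pi,\ \|c\|\le1}\mathrm{osc}(A^c_\pi),\qquad
\lambda=\sup_{\pi,c}\ \frac{1}{1+\|c\|}\min_{\chi}\max_{i,s}\Big[\max_{\nu^i}V^{i,c}_{\nu^i,\pi^{-i}}(s)-V^{i,c}_{\chi^i,\pi^{-i}}(s)\Big].$$

Here $\pi$, $c$ and $\chi$ are tied, and $\nu^i$ is unrestricted.

**Theorem 3** (Proof in Appendix B)**.** *Every tying of every Markov game satisfies*

$$\frac{\delta}{42A_{\max}H^2}\le\lambda\le12H^2\delta.$$

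*In particular, the two sides of (2) differ by at most $12H^2\delta$ at $c=0$. Moreover, some tied policy has Nash gap at most $2H\delta$ from every initial state.*

*Proof idea.* For the upper bound, a fixed point reshapes the best-response reward into a nearly tied reward whose maximum in each row is zero. For the lower bound, a second fixed point produces a tied bonus of norm at most $5H$ under which every action is nearly optimal. That bonus must nearly cancel the advantage, so the advantage is nearly tied.

The approximate result of Anonymous (2026, Theorem N.1) measures the distance to a state symmetry and has no converse. The factor $A_{\max}$ above is necessary. Take one agent, one state and one class, with reward $0$ for one action and $1$ for the others. Then $\delta=1$ and $\lambda=H/A_{\max}$.

## 4 FROM TYINGS TO SMALLER GAMES

A surjection $\rho:\mathcal S\to\overline{\mathcal S}$ defines a *state tying*, in which $(i,s,b)$ and $(i,s',b)$ are tied when $\rho(s)=\rho(s')$. We call the fibers of $\rho$ *blocks* and write $R$ for its $\mathcal S\times\overline{\mathcal S}$ indicator matrix. The tied policies are the lifts $\bar\pi^\uparrow$ of policies $\bar\pi$ on $\overline{\mathcal S}$. Write $P_a$ and $r^i_a$ for the transition matrix and reward vector of a joint action $a$, and $P_\pi$ and $r^i_\pi$ for those of a policy.

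### 4.1 Potential and Zero-Sum Games

**Definition 3.** Let $\overline M$ be a game on $\overline{\mathcal S}$ with the same agents, actions and discount, and with real rewards. It is a *linked quotient* of $M$ along $\rho$ if there are a row-stochastic matrix $J$ and vectors $f^i$ such that, for all $a$ and $i$,

$$(I-\gamma P_a)J=R(I-\gamma\overline P_a),\qquad r^i_a=R\,\bar r^i_a+(I-\gamma P_a)f^i,\qquad\bar\mu=\mu J.\tag{3}$$

Orbit quotients and bisimulations are the case $J=R$, $f^i=0$. In general, the block process $\rho(s_t)$ need not be Markov.

**Theorem 4** (Proof in Appendix E)**.**

*(i) If $\overline M$ is a linked quotient along $\rho$, then the state tying is robustly faithful and $\mathrm{NashGap}_M(\bar\pi^\uparrow)=\mathrm{NashGap}_{\overline M}(\bar\pi)$ for every $\bar\pi$.*

*(ii) If $M$ is cooperative or two-player constant-sum, then every robustly faithful state tying has a linked quotient. It can be taken cooperative or zero-sum, respectively, with rewards in $[-H,H]$.*

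*(iii) Every Markov game has a unique coarsest partition of its states that admits a linked quotient. This partition and a quotient along it can be computed in deterministic polynomial time.*

*Proof idea for (ii).* Consider the space of values of block-constant rewards under a tied policy. Theorem 1 implies that this space does not change when one agent changes its tied policy. Hence it is the same for all tied policies. If all agents have the same objective up to sign, every difference of tied values lies in this space too. The columns of $J$ are built from it.

The theorem also covers Markov potential games, in which the discounted total of a function $\phi(s,a)$ reproduces every unilateral value difference. Such a game has the same gaps and the same robustly faithful tyings as the cooperative game with reward $\phi$. Part (ii) applies to that game after rescaling.

### 4.2 General-Sum Games

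An *algebraic branching program* (ABP) presents a polynomial as $e_1^\top M_1(x)\cdots M_d(x)e_1$, where the matrix entries are rational affine forms. Testing whether this polynomial is zero is polynomial-time equivalent to testing whether a determinant of affine forms is zero (Valiant, 1979; Mahajan & Vinay, 1997). Derandomizing this test is a central problem of complexity theory (Kabanets & Impagliazzo, 2004).

**Theorem 5** (Proof in Appendix F)**.**

*(i) Deciding robust faithfulness is equivalent to ABP identity testing under polynomial-time many-one reductions.*

*(ii) Deciding plain faithfulness is coNP-hard.*

*(iii) Some robustly faithful state tying admits no game $\overline M$ on its blocks with $\mathrm{NashGap}_M(\bar\pi^\uparrow)=\mathrm{NashGap}_{\overline M}(\bar\pi)$ for all $\bar\pi$.*

*The hardness results and the example need only state tyings, two agents, two actions and $\gamma=1/2$.*

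*Proof idea.* One agent reads the same tied row many times along a trajectory. The other agent's advantage can then be any ABP in the probabilities stored in those rows.

A deterministic version of Theorem 2 would therefore derandomize determinant identity testing.

## 5 A SEPARATING EXAMPLE

Take $N\ge3$ agents with actions $\{0,1\}$, any finite $\mathcal S$, any surjection $\rho:\mathcal S\to\{1,\dots,k\}$, and $\alpha\in(0,1)$. Let

$$P(\cdot|s,a)=(1-\alpha)P_0(\cdot|s)+\alpha\,q\big(\cdot\,\big|\,\rho(s),\textstyle\sum_ja^j\big),$$

$$r^i(s,a)=\tfrac13\Big[u(s)+v(\rho(s),a^i)+\textstyle\sum_jW_{ij}\mathbf 1\{a^i\ne a^j\}\Big].$$

The kernels $P_0,q$ and the $[0,1]$-valued functions $u,v$ are arbitrary. The interaction network $W$ is row-stochastic with zero diagonal. The model adds an uncontrolled drift and dependence on blocks to the separable games of Parthasarathy et al. (1984).

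**Proposition 1** (Proof in Appendix G)**.** *Tying $(i,s,b)$ to $(j,s',b)$ whenever $\rho(s)=\rho(s')$ is robustly faithful. If the off-diagonal entries of $W$ are distinct, then for almost every $P_0$:*

- *every automorphism fixes every agent and every state;*
- *no bisimulation with at least two blocks merges two states, even if actions may be relabeled.*

With $\mathcal S=\{0,1\}^N$ and $k=2$, every symmetry reduction keeps all $N2^N$ rows, while the tying of Proposition 1 has two.

## 6 CONCLUSION

Robust preservation of best responses, tied advantages and persistence of tied logit equilibria are the same property. Each Markov game has a coarsest tying with this property, and it can be exponentially smaller than any symmetry reduction. Two limits remain. Our algorithms are polynomial in the explicit table, whereas a known symmetry can often be used without enumerating that table. Also, a general tying shrinks the policy but not necessarily the cost of evaluating it, unless a quotient such as that of Theorem 4 is available.

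---

Appendix A sets up the operators used in all proofs. Appendix B proves Theorem 3, on which Theorem 1 depends. Appendices C to G prove the remaining results in the order of the main text.

## A THE BEST-RESPONSE MDP

For a policy $\pi$, let $\mathrm{BR}(\pi)$ be the disjoint union over $i$ of the MDPs that agent $i$ faces against $\pi^{-i}$. Its state set is $\mathcal X$ and its state–action set is $\mathcal E$. Its kernel $p$ and reward $r\in[0,1]^{\mathcal E}$ are obtained by averaging out the opponents' actions.

The rest of this appendix applies to any finite MDP with a tying. For $f\in\mathbb R^{\mathcal X}$, $u\in\mathbb R^{\mathcal E}$ and a policy $\chi$, put

$$(Bf)(x,b)=f(x),\qquad(Df)(x,b)=f(x)-\gamma\sum_yp(y|x,b)f(y),\qquad(\chi u)(x)=\sum_b\chi(x,b)u(x,b).$$

The matrix $\chi D=I-\gamma p_\chi$ has inverse $\sum_t\gamma^tp_\chi^t$, which is entrywise at least $I$ and has row sums $H$. The value and the advantage of the reward $u$ are

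$$\mathsf V_\chi u=(\chi D)^{-1}\chi u,\qquad\mathsf A_\chi u=u-D\mathsf V_\chi u.$$

The optimal value $\mathsf V^*u$ satisfies $D\mathsf V^*u\ge u$. In $\mathrm{BR}(\pi)$,

$$\mathsf V_\chi(r+c)(i,s)=V^{i,c}_{\chi^i,\pi^{-i}}(s),\qquad\mathsf A_\pi(r+c)=A^c_\pi.$$

We identify $\mathbb R^{\mathcal Z}$ with the functions on $\mathcal X$ that are constant on types. Definition 1 gives $B\mathbb R^{\mathcal Z}\subseteq L$, and $\chi L\subseteq\mathbb R^{\mathcal Z}$ for tied $\chi$.

**Lemma A.1.** *For every policy $\chi$:*

*(i) $\mathsf V_\chi Df=f$, $\ker\mathsf A_\chi=\operatorname{im}D$, and $\chi\mathsf A_\chi u=0$. If $\chi u=0$, then $\mathsf A_\chi u=u$.*

*(ii) If $u$ takes values in an interval of length $\ell$, then $\|\mathsf A_\chi u\|\le H\ell$.*

*(iii) If $u-y\in\operatorname{im}D$, then $\|y\|\le2H(\|u\|+\|\chi y\|)$.*

*Proof.* Part (i) follows from the definitions. In (ii), values and action values lie in a common interval of length $H\ell$. For (iii), write $y=u-Df$. Then $f=(\chi D)^{-1}(\chi u-\chi y)$, so $\|y\|\le\|u\|+(1+\gamma)H(\|u\|+\|\chi y\|)$. Finally, $1+(1+\gamma)H=2H$. □

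**Lemma A.2.** *Let $F=\{f:Df\in L\}$ and let $\pi$ be tied. Then $\dim F\le|\mathcal Z|$, with equality if and only if $\mathsf A_\pi L\subseteq L$. In that case $F=(\chi D)^{-1}\mathbb R^{\mathcal Z}$ and $\mathsf V_\chi L\subseteq F$ for every tied $\chi$.*

*Proof.* For tied $\chi$, the map $\chi D$ sends $F$ injectively into $\mathbb R^{\mathcal Z}$. If $\dim F=|\mathcal Z|$, it is onto. Then $\mathsf V_\chi u\in F$ and $\mathsf A_\chi u=u-D\mathsf V_\chi u\in L$ for all $u\in L$.

Conversely, suppose $\mathsf A_\pi L\subseteq L$. For $w\in\mathbb R^{\mathcal Z}$ we have $D(\pi D)^{-1}w=Bw-\mathsf A_\pi Bw\in L$. Hence $\dim F\ge|\mathcal Z|$. □

## B PROOF OF THE TWO-SIDED BOUND

Fix an MDP with reward $r\in[0,1]^{\mathcal E}$, a tying and a tied policy $\pi$. Put

$$\delta_\pi=\max_{c\in L,\ \|c\|\le1}\mathrm{osc}\big(\mathsf A_\pi(r+c)\big),\qquad\lambda_\pi=\sup_{c\in L}\ \min_{\chi\text{ tied}}\frac{\|\mathsf V^*(r+c)-\mathsf V_\chi(r+c)\|}{1+\|c\|}.$$

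Write $\langle u\rangle\in L$ for the classwise average of $u$, so that $\|u-\langle u\rangle\|\le\mathrm{osc}(u)$.

For $v\in L$, let $\mathrm{Gr}(v)$ be the set of tied policies supported, in each row, on maximizers of $v$. It is convex and contains the policy that is uniform on those maximizers. The correspondence $\mathrm{Gr}$ has a closed graph. So by Kakutani's theorem, for every continuous map $\chi\mapsto v_\chi\in L$ on tied policies, some $\chi$ lies in $\mathrm{Gr}(v_\chi)$.

**Lemma B.1.** $\lambda_\pi\le12H^2\delta_\pi$.

*Proof.* Fix $c\in L$, and put $u=r+c$ and $m=1+\|c\|\ge\|u\|$. If $\delta_\pi>1/(4H)$, every policy loses at most $2Hm\le8H^2\delta_\pi m$. So assume $\delta_\pi\le1/(4H)$.

For $h\in L$ of norm one, $\mathsf A_\pi h=\frac12[\mathsf A_\pi(r+h)-\mathsf A_\pi(r-h)]$. Hence $\mathrm{osc}(\mathsf A_\pi h)\le\delta_\pi\|h\|$ for all $h\in L$, and $\mathrm{osc}(\mathsf A_\pi u)\le\delta_\pi m$. For $w\in\mathbb R^{\mathcal Z}$, put $k(w)=Bw-\mathsf A_\pi Bw$. Then

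$$k(w)\in\operatorname{im}D,\qquad\pi k(w)=w,\qquad\mathrm{osc}(k(w))\le\delta_\pi\|w\|.$$

*Step 1: a fixed point.* For tied $\chi$, the linear map $w\mapsto\chi\langle k(w)\rangle$ on $\mathbb R^{\mathcal Z}$ is invertible. Indeed, if $w$ is in its kernel, Lemma A.1(iii) gives

$$\|w\|\le\|k(w)\|\le2H\|\chi k(w)\|\le2H\delta_\pi\|w\|\le\|w\|/2.$$

So there is a unique $w_\chi$, continuous in $\chi$, such that $y_\chi=\mathsf A_\pi u-k(w_\chi)$ satisfies $\chi\langle y_\chi\rangle=0$. Choose $\chi\in\mathrm{Gr}(\langle y_\chi\rangle)$ and drop the subscripts. The maximum of $\langle y\rangle$ in each row equals $\chi\langle y\rangle=0$. With $\varepsilon=\|y-\langle y\rangle\|$, this gives

$$y\le\varepsilon,\qquad\|\chi y\|\le\varepsilon.$$

*Step 2: the error.* We have $\pi y=-w$ and $u-y\in\operatorname{im}D$. Lemma A.1(iii) gives $\|w\|\le\|y\|\le2H(m+\varepsilon)$. Therefore

$$\varepsilon\le\delta_\pi(m+\|w\|)\le3H\delta_\pi m+\varepsilon/2,$$

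so $\varepsilon\le6H\delta_\pi m$. For every policy $\nu$, Lemma A.1(i) now gives

$$\mathsf V_\nu u-\mathsf V_\chi u=\mathsf V_\nu y-\mathsf V_\chi y\le2H\varepsilon\le12H^2\delta_\pi m.\qquad\square$$

**Lemma B.2.** $\delta_\pi\le42A_{\max}H^2\lambda_\pi$.

*Proof.* Put $\eta=7A_{\max}H\lambda_\pi$. Fix $c_0\in L$ with $\|c_0\|\le1$, and let $u=r+c_0\in[-1,2]^{\mathcal E}$. We must show $\mathrm{osc}(\mathsf A_\pi u)\le6H\eta$. If $\eta>1$, this follows from Lemma A.1(ii). So assume $\eta\le1$.

Let $\mathcal C=\{c\in L:\pi c=0,\ \|c\|\le5H\}$. For $c\in\mathcal C$, put

$$V_c=\mathsf V^*(u+c),\qquad G_c=DV_c-u-c\ge0,$$

and let $g_c\in L$ be the classwise maximum of $G_c$. All three are continuous in $c$.

*Step 1: every row has an entry with $g_c\le\eta$.* Since $1+\|c_0+c\|\le7H$, some tied $\chi$ satisfies

$$\chi G_c\le\mathsf V_\chi G_c=V_c-\mathsf V_\chi(u+c)\le7H\lambda_\pi.$$

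In a given row, choose an entry with $\chi$-probability at least $1/A_{\max}$. Every entry of its class has the same probability. Hence $G_c\le\eta$ on the whole class.

*Step 2: a fixed point.* The vector $\tilde g_c=g_c-B\pi g_c$ is tied and satisfies $\pi\tilde g_c=0$. By Brouwer's theorem, the map

$$c\mapsto\frac{c+\tilde g_c}{\max\{1,\ \|c+\tilde g_c\|/(5H)\}}$$

has a fixed point $c\in\mathcal C$. At this point $\tilde g_c=tc$ for some $t\ge0$, with $t>0$ only if $\|c\|=5H$.

*Step 3: $t=0$.* Suppose $t>0$. Let $\nu$ be a deterministic policy that minimizes $c$ in each row. Within a row, $g_c$ and $tc$ differ by a constant, so $\nu$ also minimizes $g_c$. At the entries chosen by $\nu$ we therefore have $G_c\le\eta\le1$. We also have $c\le0$ there, because $\pi c=0$. Hence

$$-H\le\mathsf V_\pi u=\mathsf V_\pi(u+c)\le V_c=\mathsf V_\nu(u+c+G_c)\le3H.$$

Now use $c=DV_c-u-G_c$. At every entry, $c\le3H+\gamma H+1=4H$. At the row minima, $c\ge-H-3\gamma H-3=-4H$. This contradicts $\|c\|=5H$.

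*Step 4: conclusion.* Since $t=0$, the vector $g_c$ is constant on each row. Step 1 then gives $0\le G_c\le\eta$ everywhere. Applying $\mathsf A_\pi$ to $u=DV_c-c-G_c$ yields $\mathsf A_\pi u=-c-\mathsf A_\pi G_c$. Since $c$ is tied, $\mathrm{osc}(\mathsf A_\pi u)\le2\|\mathsf A_\pi G_c\|\le2H\eta$. □

*Proof of Theorem 3.* Apply both lemmas to $\mathrm{BR}(\pi)$ and take the supremum over tied $\pi$. This gives the two inequalities, and the statement about (2) follows.

For the last claim, choose $\pi\in\mathrm{Gr}(\langle A^0_\pi\rangle)$. Since $\pi A^0_\pi=0$, the row maxima of $\langle A^0_\pi\rangle$ equal $\pi\langle A^0_\pi\rangle\le\delta$. Hence $A^0_\pi\le2\delta$. In $\mathrm{BR}(\pi)$, every policy $\nu$ then satisfies $\mathsf V_\nu r-\mathsf V_\pi r=\mathsf V_\nu A^0_\pi\le2H\delta$. □

## C PROOF OF THE CHARACTERIZATION

*Proof of Theorem 1.* **(a)⇔(b).** Condition (a) says $\lambda=0$. Since $A^c_\pi$ is affine in $c$, condition (b) says $\delta=0$. Apply Theorem 3.

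**(b)⇒(c).** For tied $\pi$, let $h_\pi\in\mathbb R^{\mathcal Z}$ give the entropy of each row. By (b), the rowwise softmax of $\tau^{-1}A_\pi^{\,c+\tau Bh_\pi}$ is a tied policy. It depends continuously on $\pi$, so Brouwer's theorem gives a fixed point $\pi$, which is fully mixed.

At the fixed point, $A_\pi^{\,c+\tau Bh_\pi}=\tau\log\pi+Bg$ for some $g$. Applying $\pi$ shows that $g=\tau h_\pi$. The vector $u=\tau\log\pi+\tau Bh_\pi$ has $\pi u=0$, so $\mathsf A_\pi u=u$. Therefore

$$A_\pi^{\,c-\tau\log\pi}=A_\pi^{\,c+\tau Bh_\pi}-\mathsf A_\pi u=0.$$

**(c)⇒(d)** is immediate.

**(d)⇒(b).** We use two standard facts (Bochnak et al., 1998). A semialgebraic set of dimension $m$ is a finite union of smooth manifolds of dimension at most $m$. If a semialgebraic set projects into a set of dimension at most $m$ with fibers of dimension at most $m'$, then its dimension is at most $m+m'$.

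Suppose (b) fails, and let $k=|\mathcal T|$. The fully mixed tied policies form a relatively open convex set $\Pi^\circ$ of dimension $k-|\mathcal Z|$, dense among tied policies. For some $c_0\in L$ and two entries $e,e'$ of one class, the rational function $\pi\mapsto A^{c_0}_\pi(e)-A^{c_0}_\pi(e')$ is not identically zero on $\Pi^\circ$. Its zero set $Y$ is empty or has dimension less than $k-|\mathcal Z|$.

Consider the semialgebraic set

$$\mathcal W=\{(\pi,c')\in\Pi^\circ\times L:\ A^{c'}_\pi=0\}.$$

Its fiber over $\pi$ is empty or a translate of $L\cap\ker\mathsf A_\pi=DF$, with operators taken in $\mathrm{BR}(\pi)$. By Lemma A.2, the fiber has dimension at most $|\mathcal Z|$.

If equality holds, then $\mathsf A_\pi L\subseteq L$. Taking $c'$ in the fiber gives $A^{c_0}_\pi=\mathsf A_\pi(c_0-c')\in L$, so $\pi\in Y$. Splitting $\mathcal W$ into its parts over $Y$ and over $\Pi^\circ\setminus Y$ now shows $\dim\mathcal W\le k-1$.

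The bonuses that admit a tied $\tau$-equilibrium form the image of $\mathcal W$ under the smooth map $(\pi,c')\mapsto c'+\tau\log\pi$. This image is null in the $k$-dimensional space $L$ for every $\tau\ge0$. So (d) fails.

**The gap identity.** Condition (a) gives (2) directly. For the converse, suppose that $\mu$ has full support, that no class contains entries of two agents, and that (a) fails at $\pi$. Tied bonuses and tied deviations can then be chosen separately for each agent. Call an agent *bad* if, for some tied bonus, it has no tied best response to $\pi^{-i}$. At least one agent is bad.

Give each bad agent such a bonus. By compactness and full support, its best tied gain is strictly smaller than its true gain, which is therefore positive.

For every other agent, Lemma B.2 applied to its own MDP shows that $\mathsf A_\pi r$ is tied there. Give it the bonus $-\mathsf A_\pi r$. Its reward then lies in $\operatorname{im}D$, so its gain is zero. With this bonus, the right side of (2) is strictly smaller than the left. □

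*Proof of Corollary 1.* An automorphism that sends an entry of row $x$ into row $y$ maps $x$ bijectively onto $y$ and preserves orbits. So the orbits form a tying. If $\pi$ and $c$ are invariant, the automorphism maps trajectories started from an entry to trajectories started from its image. It preserves their probabilities and the rewards of the corresponding agent. Hence $A^c_\pi$ is invariant, which is (b). □

## D PROOF OF THE COARSEST-TYING THEOREM

*Step 1: no necessary tie is lost.* Let $\mathcal T'$ be a robustly faithful tying that refines the current partition. Then $\theta$ and $c$ are $\mathcal T'$-tied. So $n$ is constant on the types of $\mathcal T'$, and $\pi$ is $\mathcal T'$-tied. By Theorem 1(b), so is $A^c_\pi$. Hence $\mathcal T'$ also refines the next partition, whatever the random choices.

*Step 2: a wrong partition is probably split.* Treat the class values of $\theta$ and $c$ as variables. If the current partition is not a tying, then two rows $x,y$ meet a common class but have different class counts. In that case $n(x)-n(y)$ is a nonzero linear form.

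Suppose instead that it is a tying but violates (b). By continuity, it does so at a fully mixed policy, which arises from $\theta=\pi$. So $A^c_\pi(e)-A^c_\pi(e')$ is a nonzero rational function of $(\theta,c)$ for two entries $e,e'$ of one class. Let $s,s'$ be their states.

Put $n_s=\prod_in(i,s)$, and multiply equation $s$ of each agent's Bellman system by $n_s$. The matrix entries become polynomials of degree at most $N$, and the right sides polynomials of degree at most $N+1$. The determinant $\Delta$ is nonzero for positive $\theta$. By Cramer's rule,

$$n_sn_{s'}\Delta\cdot\big(A^c_\pi(e)-A^c_\pi(e')\big)$$

is a nonzero polynomial of degree at most $N|\mathcal S|+2N+1\le4|\mathcal E|$.

A nonzero polynomial of degree $d$ vanishes at a uniform point of a grid of side $K$ with probability at most $d/K$ (Schwartz, 1980). In both cases, the round therefore splits a class with probability at least $1-4|\mathcal E|/K$.

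*Step 3: conclusion.* There are at most $|\mathcal E|$ rounds. So with probability at least $1-\beta>0$, the output is a robustly faithful tying. By Step 1, every robustly faithful tying that refines $\mathcal T_0$ refines this output. This proves that $\mathcal T^*$ exists, is unique, and is returned with the stated probability.

Every intermediate partition has at most $|\mathcal T^*|$ classes, and every round but the last adds a class. This bounds the number of rounds. Each round solves $N$ rational linear systems of polynomial size. □

## E LINKED QUOTIENTS

*Proof of Theorem 4(i).* Let $\pi=\bar\pi^\uparrow$. Averaging row $s$ of (3) over $a\sim\bar\pi(\cdot|\rho(s))$ gives

$$(I-\gamma P_\pi)J=R(I-\gamma\overline P_{\bar\pi}),\qquad r^i_\pi=R\bar r^i_{\bar\pi}+(I-\gamma P_\pi)f^i.\tag{4}$$

Hence $V^i_\pi=J\overline V^i_{\bar\pi}+f^i$.

Let $\overline U$ be agent $i$'s best-response value in $\overline M$, and put $U=J\overline U+f^i$. For every action $b$, we have $(I-\gamma\overline P_{b,\bar\pi^{-i}})\overline U\ge\bar r^i_{b,\bar\pi^{-i}}$. By (4), it follows that $(I-\gamma P_{b,\pi^{-i}})U\ge r^i_{b,\pi^{-i}}$. So $U$ bounds the value of every deviation in $M$, and the lift of a best response in $\overline M$ attains it.

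Agent $i$'s gain is therefore $\mu J(\overline U-\overline V^i_{\bar\pi})$, which is its gain in $\overline M$. A tied bonus can be absorbed into $\bar r^i$, so the tying is robustly faithful. □

Let $\upsilon$ be the uniform policy, and put

$$\Gamma_a=I-(I-\gamma P_a)(I-\gamma P_\upsilon)^{-1},\qquad\Lambda^i_a=r^i_a-(I-\gamma P_a)V^i_\upsilon.$$

**Lemma E.1.** *A linked quotient along $\rho$ exists if and only if the columns of every $\Gamma_aR$ and all the vectors $\Lambda^i_a$ are constant on blocks. In that case, one with $R\bar r^i_a=\Lambda^i_a$ can be computed in polynomial time.*

*Proof.* Given a linked quotient, (4) yields $(I-\gamma P_\upsilon)^{-1}R=J(I-\gamma\overline P_\upsilon)^{-1}$ and $V^i_\upsilon=J\overline V^i_\upsilon+f^i$. Substituting these and using (3) shows that $\Gamma_aR$ and $\Lambda^i_a$ have a left factor $R$.

For the converse, take $f^i=V^i_\upsilon$ and $R\bar r^i_a=\Lambda^i_a$. It remains to construct $J$ and $\overline P$, after which we set $\bar\mu=\mu J$. If $\gamma=0$, take $J=R$ and any $\overline P$. So assume $\gamma>0$.

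Consider the MDP on $\mathcal S$ whose actions are the joint actions, with the state tying of $\rho$. Its types are the blocks. For $w\in\mathbb R^{\mathcal Z}$, we have $(\mathsf A_\upsilon Bw)(\cdot,a)=\Gamma_aw$, which is constant on blocks. Also, $\mathsf A_\upsilon$ fixes $u-B\upsilon u$ for every $u$. Hence $\mathsf A_\upsilon L\subseteq L$.

For a block $z$, let $\varphi_z=-\mathsf V^*(-B\mathbf 1_z)$ be the least expected discounted time spent in $z$. By Lemma B.1 with $r=0$, a tied policy attains it. Lemma A.2 and the Bellman inequality give

$$D\varphi_z\in L,\qquad D\varphi_z\le B\mathbf 1_z,\qquad\varphi_z\ge\mathbf 1_z.$$

Let $\Phi$ be the matrix with columns $\varphi_z$. Then $(I-\gamma P_\upsilon)\Phi=RC$ for a square matrix $C$ with nonpositive off-diagonal entries. The positive vector $d^\top=\mathbf 1^\top(I-\gamma P_\upsilon)^{-1}R$ satisfies $d^\top C=\mathbf 1^\top\Phi>0$. So for large $t$ we can write $\mathrm{diag}(d)C=t(I-Y)$, where $Y\ge0$ has column sums less than one. The Neumann series shows that $C^{-1}$ exists and is nonnegative.

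Put $\omega=C^{-1}\mathbf 1\ge0$. Then $\Phi\omega=H\mathbf 1$, and $\varphi_z\ge\mathbf 1_z$ forces $\omega_z\le H$. So $J=\Phi\,\mathrm{diag}(\omega)/H$ is row-stochastic. The matrix $R-(I-\gamma P_a)J$ is nonnegative, has block-constant columns, and has row sums $\gamma$. It therefore equals $\gamma R\overline P_a$ for a stochastic matrix $\overline P_a$, which is (3).

The construction uses one linear program per block and linear algebra. □

*Proof of Theorem 4(ii).* For tied $\pi$, let $F_\pi$ be the column space of $(I-\gamma P_\pi)^{-1}R$. Let $\pi'=(\chi^i,\pi^{-i})$ also be tied. In agent $i$'s component of $\mathrm{BR}(\pi)$, Theorem 1(b) gives $\mathsf A_\pi L\subseteq L$ and $\mathsf A_\pi r\in L$. Lemma A.2 then gives

$$F_{\pi'}=F_\pi,\qquad V^i_{\pi'}-V^i_\pi=\mathsf V_\chi\mathsf A_\pi r\in F_\pi.$$

In a cooperative or two-player constant-sum game, all agents' value differences agree up to sign. Change the agents' policies one at a time from $\upsilon$ to the constant joint action $a$. This shows that $F_a=F_\upsilon$, and that $V^i_a-V^i_\upsilon\in F_a$ for every $i$.

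Multiplying by $I-\gamma P_a$ shows that the columns of $\Gamma_aR$ and the vectors $\Lambda^i_a=(I-\gamma P_a)(V^i_a-V^i_\upsilon)$ are constant on blocks. So Lemma E.1 applies. The quotient rewards $\Lambda^i_a$ are advantages and lie in $[-H,H]$. They are equal across agents in the cooperative case and opposite in the constant-sum case. □

*Proof of Theorem 4(iii).* Start with one block. Repeatedly split blocks by the values of all $\Lambda^i_a$ and of $\Gamma_a\mathbf 1_z$ for all $a$ and all current blocks $z$. After at most $|\mathcal S|$ rounds, the partition satisfies the criterion of Lemma E.1.

Suppose another partition satisfies the criterion and refines the current one. Each $\mathbf 1_z$ is a sum of its block indicators, so it also refines the next one. By induction, it refines the output. □

## F PROOFS FOR GENERAL-SUM GAMES

**From an ABP to a game.** Let $p(x_1,\dots,x_n)$ be given by an ABP with $d$ matrices of size $w$. For a factor $C_0+\sum_jx_jC_j$ and a row vector $y$,

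$$(y,0)\prod_{j=1}^n\begin{pmatrix}I&C_0/n+x_jC_j\\0&I\end{pmatrix}\cdot\begin{pmatrix}0&0\\I&0\end{pmatrix}=\Big(y\big(C_0+\textstyle\sum_jx_jC_j\big),\,0\Big).$$

Absorb the last matrix into the $n$th factor. Then

$$p=e_1^\top U_1(x_{[1]})\cdots U_T(x_{[T]})e_1,$$

where $T=nd$, the index $[t]\in\{1,\dots,n\}$ is $t$ modulo $n$, and each $U_t$ is affine in one variable. After multiplying $p$ by a positive rational, we may assume that every row of $U_t(0)$ and $U_t(1)$ has $\ell_1$-norm at most one.

We simulate signed weights by probabilities, as is standard for probabilistic automata (cf. Turakainen, 1969). Both agents have actions $\{0,1\}$, and $\gamma=1/2$. The states are $s_+$, $s_-$, idle states $o_1,\dots,o_n$, and triples $(t,k,\sigma)$ with $1\le t\le T+1$, $1\le k\le2w$ and $\sigma=\pm1$.

- At $s_\pm$, agent 1's action $1$ leads to $(1,1,\pm1)$, and its action $0$ leads to $(1,1,\mp1)$.
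- At $(t,k,\sigma)$ with $t\le T$, agent 2's action $b$ leads to $(t+1,l,\sigma\,\mathrm{sign}\,U_t(b)_{kl})$ with probability $|U_t(b)_{kl}|$. The remaining mass is split equally between $(t+1,1,\pm1)$.
- At $(T+1,k,\sigma)$, agent 1 earns $(1+\sigma\mathbf 1\{k=1\})/2$, and play moves to $o_{[T+2]}$.
- From $o_j$, play moves to $o_{[j+1]}$.

All other rewards are zero. Block $0$ is $\{s_+,s_-\}$. Block $j\ge1$ consists of $o_j$ and all triples with $[t]=j$.

Under a tied policy, let $x_j$ be the probability that agent 2 plays $1$ in block $j$. At layer $t$, the expectation of $\sigma e_k^\top$ is multiplied by $U_t(x_{[t]})$. Hence

$$Q^1(s_\pm,1)-Q^1(s_\pm,0)=\pm\gamma^{T+1}p(x).\tag{5}$$

The table $A^0_\pi$ vanishes on all other rows, because agent 2 earns nothing and agent 1's action matters nowhere else. The next block is a deterministic function of the current block. So for tied $c$, the difference $A^c_\pi-A^0_\pi$ equals $c-B\pi c$, which is tied.

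*Proof of Theorem 5(i).* By (5), condition (b) holds in this game exactly when $p$ vanishes on $[0,1]^n$, that is, when $p$ is the zero polynomial.

For the reverse reduction, parameterize tied policies affinely by $|\mathcal T|-|\mathcal Z|$ free variables, which range over a set with nonempty interior. Parameterize tied bonuses by $|\mathcal T|$ further variables. All coefficients of the Bellman systems have formulas of size polynomial in the game table. For entries $e,e'$ of one class, Cramer's rule writes

$$\det(I-\gamma P_\pi)\,\big(A^c_\pi(e)-A^c_\pi(e')\big)$$

as a polynomial-size sum of products of such formulas and of determinants of such formulas. Determinants have efficiently constructible ABPs (Mahajan & Vinay, 1997), and ABPs are closed under sums, products and substitution. Multiply each of these polynomials by a fresh variable and add them. The resulting ABP is zero exactly when (b) holds. □

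*Proof of Theorem 5(ii).* Change $s_-$ so that both actions lead to $(1,1,1)$ and action $1$ pays agent 1 a reward of $1$. A tied best response of agent 1 must now play $1$ throughout block $0$. By (5), this is optimal at $s_+$ exactly when $p(x)\ge0$. In every other row all actions are optimal. So the tying is faithful exactly when $p\ge0$ on $[0,1]^n$.

Given a graph and an integer $m$, take

$$p=m-1-\sum_{\text{edges }\{j,l\}}(x_j+x_l-2x_jx_l).$$

This polynomial is multilinear, so its minimum over the cube is attained at a vertex. It is nonnegative exactly when the graph has no cut of size at least $m$, which is coNP-hard to decide. □

*Proof of Theorem 5(iii).* In the original construction, take $n=1$ and $p=x^3$, delete $s_-$, and start at $s_+$. Block $0$ is now a singleton, so (b) holds. Let agent 1 always play $0$, and vary only $x$. By (5), the Nash gap is $\kappa x^3$ for a constant $\kappa>0$.

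In any game on the two blocks, $x$ enters only one row of each Bellman system, and it enters affinely. So every value is a ratio of two affine functions of $x$. Deterministic deviations suffice, so at each $x$ the gap equals one of finitely many differences of two such ratios. One of these differences would equal $\kappa x^3$ at infinitely many points, hence identically. Clearing denominators would equate a polynomial of degree at most two with one of degree at least three. □

## G PROOF OF THE SEPARATION

*Proof of Proposition 1.* Let $\pi$ and $c$ be tied. At each state, all agents randomize identically and independently. The rows of $W$ sum to one, so the expected reward of an agent who plays $b$ at $s$ is $u(s)/3$ plus a function of $(\rho(s),b)$ common to all agents. All agents therefore have the same value $V$. Their action values have the form

$$u(s)/3+\gamma(1-\alpha)(P_0V)(s)+h(\rho(s),b),$$

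with $h$ common to all agents. The first two terms cancel in the advantage. So (b) holds.

For $j\ne i$, flipping $a^j$ changes $r^i$ by $\pm W_{ij}/3$. Any automorphism therefore satisfies $W_{\sigma(i)\sigma(j)}=W_{ij}$. Since these entries are distinct, $\sigma$ is the identity.

An automorphism that moves $s$ to $s'\ne s$ forces $P(s'|s',a')=P(s|s,a)$ for some $a,a'$. A bisimulation with at least two blocks that merges $s\ne s'$ forces $P(U|s,a)=P(U|s',a')$ for some $a,a'$ and some nonempty proper subset $U\subset\mathcal S$. Each of these is a nontrivial affine equation in two different rows of $P_0$. There are finitely many such equations, so almost every $P_0$ satisfies none of them. □
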